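# A short proof that separating subset row inequalities is NP-complete

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Jepsen, Petersen, Spoorendonk and Pisinger that SR-DECISION, the decision version of the separation problem for subset row inequalities, is $\mathcal{NP}$-complete. As in their reduction, the number of rows to be selected is part of the input. Their proof uses denominator $k=3$ and three kinds of columns. Ours uses one column for each edge of a graph, and works for every fixed $k\ge 2$ at an LP-feasible point. By adding a column, we also show that it is $\mathcal{NP}$-complete, for every fixed $k\ge2$, to decide whether an LP-feasible point violates a subset row inequality with a prescribed number of rows.

## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW) one seeks a cheapest collection of routes that serves every customer once and respects vehicle capacities and time windows. Column generation treats it as a Set Partition Problem with a row for each customer and a column for each route. A *subset row inequality* (SR-inequality) strengthens the LP relaxation by adding $n$ of the rows, dividing by an integer $k$, and rounding down. The separation problem is to choose the rows.

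Caprara and Fischetti (1996) proved that separating $\{0,\frac12\}$-cuts is $\mathcal{NP}$-hard, and Eisenbrand (1999) did the same for general Chvátal-Gomory cuts. Letchford et al. (2011) extended the first result to problems with binary variables. These results do not prescribe the number of rows, and we do not use them.

Jepsen et al. (2006) introduced the SR-inequalities in a report later published as Jepsen et al. (2008). We follow the numbering of the report. Its Proposition 2, the $\mathcal{NP}$-completeness of SR-DECISION, is the theorem considered here, and theirs is the only earlier proof we know. It encodes a 3CNF formula by clause columns, variable columns and an auxiliary column, on literal rows and three auxiliary rows. The auxiliary rows are forced into the solution, a counting argument recovers a consistent truth assignment, and the weights are rescaled to meet the input bounds.

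We keep two ideas from that proof: rows consisting entirely of ones, and a threshold that is reached only if every column contributes. The simplification comes from looking at the rows that are *not* selected. A column with $k+1$ ones contributes exactly when at most one of its rows is left out. Hence all columns contribute exactly when the omitted rows form an independent set. Variable columns, the auxiliary column, the counting argument and the rescaling are no longer needed, and one equivalence gives both directions of the reduction.

Section 2 recalls the master problem. Section 3 contains the proof and its extension to violated inequalities. For completeness, Section 4 gives a direct proof of the dominance criterion of Jepsen et al. (2006), which is independent of the hardness results. Section 5 concludes.

## 2. Decomposition

Let $A$ be a binary matrix with rows $R$ and columns $P$. We identify each column $p$ with the set of rows in which it has a one. For the VRPTW this is the set of customers on a route. With route costs $c_p$, the master problem is

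$$\min\Big\{\sum_{p\in P}c_p\lambda_p \;:\; A\lambda=1,\ \lambda\in\{0,1\}^{P}\Big\}. \tag{1}$$

Replacing $A\lambda=1$ by $A\lambda\le1$ gives the Set Packing constraints. A point with $\lambda\ge0$ and $A\lambda\le1$ is called *LP-feasible*. New columns are found by solving an Elementary Shortest Path Problem with Resource Constraints (ESPPRC).

## 3. Subset Row Inequalities

**Definition 1** (Jepsen et al. 2006). Let $S\subseteq R$ with $|S|=n$, and let $k$ be an integer with $0<k\le n$. The corresponding SR-inequality is

$$f(S):=\sum_{p\in P}\left\lfloor\frac{|S\cap p|}{k}\right\rfloor\lambda_p\;\le\;\left\lfloor\frac nk\right\rfloor. \tag{2}$$

Its validity is the usual Chvátal-Gomory rounding.

**Proposition 1.** *Every binary $\lambda$ with $A\lambda\le1$ satisfies* (2).

*Proof.* The number $f(S)$ is an integer, and it is at most $\frac1k\sum_{i\in S}(A\lambda)_i\le\frac nk$. □

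### 3.1. Separation of subset row inequalities

An instance of **SR-DECISION** consists of a binary matrix $A$, rational weights $0\le\lambda_p<1$, and integers $n,k,c$ with $1<k\le n$ and $1\le c<n$. The question is whether some set $S$ of exactly $n$ rows has $f(S)\ge c$. Note that $n$ belongs to the input, since for constant $n$ all sets can be enumerated in polynomial time.

We reduce from Independent Set: given a graph $G=(V,E)$ and an integer $t$, are there $t$ pairwise non-adjacent vertices? We may assume that

$$G\text{ has no isolated vertices, and }\ 2\le t<|V|. \tag{3}$$

Indeed, the classical reduction from 3CNF-SAT (Karp 1972, stated there for cliques) produces such instances. For a formula with $t\ge2$ clauses, take a vertex for each occurrence of a literal, and join two occurrences if they lie in the same clause or contradict each other. An independent set of size $t$ is a consistent choice of one literal from each clause, which exists exactly when the formula is satisfiable.

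**Proposition 2 (Main result).** *SR-DECISION is $\mathcal{NP}$-complete. This remains true for every fixed $k\ge2$, even if $c=1$ and $\lambda$ is LP-feasible.*

*Proof.* The set $S$ is a certificate, so the problem is in $\mathcal{NP}$. Given $(G,t)$ satisfying (3), let $m=|E|$, let $D$ be a set of $k-1$ new elements, and define in polynomial time

$$R=V\cup D,\qquad P=\{e\cup D: e\in E\},\qquad \lambda_p=\frac1m,\qquad n=|R|-t,\qquad c=1. \tag{4}$$

By (3) we have $m\ge2$ and $n\ge k$, so the input bounds hold. The weights sum to one, so $A\lambda\le1$.

Choosing $S$ amounts to choosing the set $T=R\setminus S$ of $t$ omitted rows. Each column contains $k+1<2k$ rows, so its coefficient in $f(S)$ is $1$ if it contains at most one row of $T$, and $0$ otherwise. Hence

$$f(S)\ge1\iff\text{no two rows of }T\text{ share a column.}$$

A row of $D$ shares a column with every other row, since no vertex is isolated. Two rows of $V$ share a column exactly when they are adjacent. As $|T|\ge2$, it follows that $f(S)\ge1$ if and only if $T$ is an independent set of $G$. □

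**Example 1.** Let $G$ be the path $v_1v_2v_3v_4$, and let $t=2$ and $k=3$. Then $n=4$, all weights are $\frac13$, and $A$ is:

| | $v_1v_2$ | $v_2v_3$ | $v_3v_4$ |
|---|:-:|:-:|:-:|
| $v_1$ | 1 | | |
| $v_2$ | 1 | 1 | |
| $v_3$ | | 1 | 1 |
| $v_4$ | | | 1 |
| $d_1$ | 1 | 1 | 1 |
| $d_2$ | 1 | 1 | 1 |

Omitting the independent set $\{v_1,v_3\}$ leaves three ones in every column, so $f(S)=1$. Omitting the edge $\{v_1,v_2\}$ leaves only two ones in the first column, and $f(S)=\frac23$.

### 3.2. Finding a violated inequality

Proposition 2 contains the full theorem of Jepsen et al. (2006). A cutting plane algorithm asks the more specific question whether $f(S)>\lfloor n/k\rfloor$ for some $S$. Neither their instances nor those in (4) settle its complexity. Both contain a row of ones, so LP-feasibility gives $\sum_p\lambda_p\le1$, and then (2) always holds.

One more column resolves this. Here, and only here, we use that minimum vertex cover, and hence by complementation Independent Set, is $\mathcal{NP}$-hard on cubic graphs (see Mohar 2001).

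**Proposition 3.** *Fix $k\ge2$. Given a binary matrix $A$, an integer $n\ge k$, and a rational LP-feasible $\lambda$ with all $\lambda_p<1$, it is $\mathcal{NP}$-complete to decide whether $\lambda$ violates* (2) *for some set $S$ of exactly $n$ rows. This remains true if $A\lambda=1$.*

*Proof.* Again $S$ is a certificate. Let $G$ be cubic with $2\le t<|V|$, the other values of $t$ being trivial. Replacing $G$ by $k$ disjoint copies and $t$ by $kt$ preserves the answer, so we may assume that $|V|-t=kq$ for an integer $q\ge1$. In (4) we then have $n=kq+k-1$ and $\lfloor n/k\rfloor=q$. Add the column $V$ with weight

$$w=1-\frac{m-1}{mq}.$$

Since $m=\frac32|V|>3q$, we have $m-1\ge3q$ and thus $0<w\le1-\frac3m$. Each vertex lies in three edge columns, so $\lambda$ is still LP-feasible.

Every set $S$ of $n$ rows satisfies $kq\le|S\cap V|\le kq+k-1$, so the new column always has coefficient $q$. If $z$ of the edge columns have coefficient zero, then

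$$f(S)=qw+\frac{m-z}{m}=q+\frac{1-z}{m}.$$

Thus (2) is violated exactly when $z=0$. By the proof of Proposition 2, this means that $R\setminus S$ is an independent set of size $t$.

To obtain $A\lambda=1$, add for each $v\in V$ the column $\{v\}$ with weight $1-w-\frac3m$. These columns have coefficient zero in (2), because $k\ge2$. □

Using the smaller weight $w=1-\frac1q$ instead gives $f(S)=q-\frac zm$. Hence SR-DECISION is also $\mathcal{NP}$-complete at LP-feasible points when $c=\lfloor n/k\rfloor$, the threshold discussed in Example 4 of Jepsen et al. (2006).

## 4. Label Setting Algorithm

Jepsen et al. (2006, Proposition 7) also show how to compare partial paths in the ESPPRC once SR-inequalities have been added to (1). The argument below condenses their Propositions 4–7 into one step, and its idea is theirs.

A label $L$ is a feasible elementary path from the source, with end node $\bar v(L)$ and node set $V(L)$. For each resource $r$, such as time or load, its consumption is $r(L)$. Traversing an edge $e$ requires $r(L)\le b_r(e)$ and changes the consumption to $\max\{r(L)+c_r(e),a_r(e)\}$. A feasible extension of $L$ is a path $\epsilon$ from $\bar v(L)$ to the target such that the concatenation $L+\epsilon$ is feasible and elementary. Following Feillet et al. (2004), a label carries a set $U(L)\supseteq V(L)$ of unreachable nodes, which no feasible extension of $L$ enters.

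Let the SR-inequality with index $h$ have row set $S_h$, denominator $k_h$ and dual value $\sigma_h\le0$. The reduced cost $\bar c(L)$ is a sum of edge costs, plus a penalty $-\sigma_h$ paid $\lfloor|S_h\cap V(L)|/k_h\rfloor$ times for each $h$. Put $\mathcal T_h(L)=|S_h\cap V(L)|\bmod k_h$.

**Proposition 4.** *Let $L_i$ and $L_j$ have the same end node, with $U(L_i)\subseteq U(L_j)$ and $r(L_i)\le r(L_j)$ for every resource $r$. Let $Q=\{h:\mathcal T_h(L_i)>\mathcal T_h(L_j)\}$, and suppose that*

$$\bar c(L_i)-\sum_{h\in Q}\sigma_h\le\bar c(L_j).$$

*Then $L_i$ dominates $L_j$: every feasible extension $\epsilon$ of $L_j$ is feasible for $L_i$, and $\bar c(L_i+\epsilon)\le\bar c(L_j+\epsilon)$.*

*Proof.* The extension enters no node of $U(L_j)\supseteq V(L_i)$, so $L_i+\epsilon$ is elementary. The resource updates are nondecreasing, so $L_i+\epsilon$ respects every upper limit that $L_j+\epsilon$ respects along $\epsilon$.

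If $\epsilon$ enters $x$ nodes of $S_h$, then appending it to $L\in\{L_i,L_j\}$ incurs $\lfloor(\mathcal T_h(L)+x)/k_h\rfloor$ further penalties for $h$. This number is nondecreasing in $\mathcal T_h(L)$ and varies by at most one over $0\le\mathcal T_h(L)<k_h$. Thus $L_i$ incurs at most one more than $L_j$ if $h\in Q$, and no more otherwise. The edge costs of $\epsilon$ cancel, leaving

$$\bar c(L_i+\epsilon)-\bar c(L_j+\epsilon)\le\bar c(L_i)-\bar c(L_j)-\sum_{h\in Q}\sigma_h\le0.\qquad\square$$

## 5. Concluding Remarks

SR-DECISION contains Independent Set directly. The matrix is the incidence matrix of the graph with $k-1$ rows of ones appended, and the independent set consists of the omitted rows. For cubic graphs, one further column turns reaching the threshold into violating the inequality.

Like the original theorem, our hardness results concern general binary matrices and a prescribed number of rows. They do not assert hardness when $|S|$ is free, or when $\lambda$ must be a basic solution of a VRPTW master problem.
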